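# Lipschitz Bandits with Stochastic Delayed Feedback: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lipschitz bandit with stochastic delays, the arms form a metric space and each reward arrives after a random, possibly infinite, waiting time. Liu, Kang and Lee showed that their algorithm, Delayed Lipschitz Phased Pruning, has regret $\tilde O\big(p^{-1}T^{\frac{d_z+1}{d_z+2}}+Q(p)\big)$, where $d_z$ is the zooming dimension and $Q(p)$ is the $p$-quantile of the delay. We give a short, self-contained proof for the same algorithm. The length of a phase can be bounded by following a single ball that is still being sampled, which reduces the delay analysis to one binomial tail bound at a fixed sample size. The proof also improves the factor $p^{-1}$ to $p^{-1/(d_z+2)}$ and makes the coefficient of $Q(p)$ an absolute constant.

## 1 Introduction

Lipschitz bandits (Kleinberg et al., 2008) model sequential decisions over a continuum of actions, such as prices or doses, in which nearby actions have similar rewards. With immediate feedback, regret $\tilde O\big(T^{\frac{d_z+1}{d_z+2}}\big)$ is achievable over $T$ rounds. In applications, however, outcomes are often reported late, and some are never reported.

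Liu, Kang and Lee (2026), henceforth LKL, introduced the version of this problem with stochastic delays. Their main result, Theorem 3, allows any delay distribution. It states that, with probability at least $1-2\delta$, Delayed Lipschitz Phased Pruning (DLPP) has regret

$$
R(T)\lesssim \min_{p\in(0,1]}\left\{\frac1p\,T^{\frac{d_z+1}{d_z+2}}\Big(c\log\frac T\delta\Big)^{\frac1{d_z+2}}+Q(p)\right\}, \tag{1}
$$

where $c$ is the multiplier in the zooming dimension.

In each phase, DLPP cycles through a family of balls and retires a ball once enough of its rewards have arrived. The original proof bounds the number of pulls of every ball. It compares pulls with observations at all times, tracks the size of the rotation when each ball retires, and adds up the resulting overshoots in a harmonic sum.

We show that this accounting can be dropped. Our contributions are the following.

- **A shorter proof.** Retiring a ball only speeds up the rotation for the others. In a phase with $K$ balls, a ball that is still in play has therefore been pulled $n$ times within $Kn$ rounds. After $Q(p)$ more rounds, all of those pulls with delay at most $Q(p)$ have reported. This bounds the length of the whole phase, and the waiting time is paid once.
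- **A stronger bound.** The argument gives (1) with $p^{-1/(d_z+2)}$ in place of $p^{-1}$. The coefficient of $Q(p)$ is $34$, whereas in the original proof it grows linearly with $d_z$.

## 2 Related work

**Lipschitz Bandits.** The zooming dimension is due to Kleinberg et al. (2008). Feng et al. (2022) attained the zooming rate by alternating elimination and refinement, and DLPP builds on their scheme. Our pruning lemma and our summation over scales are condensed forms of the standard arguments in that paper and in LKL. The size condition that we use for the covering oracle also appears in Potfer and Perchet (2026, Assumption 2).

**Bandits with Delayed Feedback.** Lancewicki et al. (2021) proved quantile-based bounds for finitely many arms, and the ball-by-ball accounting of LKL parallels their analysis. The idea of paying for the delay once per phase has several precedents.

- Lancewicki et al. remark that, under a fixed delay $d$, successive elimination collects $n$ samples from each of $K$ arms in about $Kn+d$ rounds.
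- Yang et al. (2023) give a general reduction from delayed to batched learning. Its delay term is multiplied by the number of batches, so it does not directly yield (1).
- Closest to our argument, Schlisselberg et al. (2026, Lemma 3.1 and Theorem 3.2) bound phase lengths in linear bandits by a sample budget divided by $p$, plus $Q(p)$. They obtain a factor $p^{-1/2}$ in the regret. Their algorithm samples at random from a design that stays fixed during the phase, and their analysis requires balancing the design and controlling how often each arm is drawn.

We observe that a phase-length bound of this kind holds for the shrinking rotation of DLPP, where a deterministic count takes the place of both of those steps.

Liu, Chen and Huang (2026) analyze DLPP under arbitrary delays with total $D$. They also split the regret by phase, but they reuse the concentration results of LKL and bound the overshoots of all balls by an extremal argument. Their delay term $\sqrt{D\log D}$ does not give (1), because $D$ is of order $T^2$ when a constant fraction of the rewards is lost. We know of no proof of (1) other than the original one.

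## 3 Problem Settings and Preliminaries

We work in the model of LKL. The arms form a compact metric space $(\mathcal A,\mathcal D)$ of diameter at most $1$. It has doubling constant $\lambda$, meaning that every closed ball can be covered by $\lambda$ closed balls of half the radius. The mean reward $\mu:\mathcal A\to[0,1]$ is unknown and $1$-Lipschitz. Fix a maximizer $x^*$, and write $\mu^*=\mu(x^*)$ and $\Delta(x)=\mu^*-\mu(x)$.

There are $T\ge2$ rounds. In round $t$ the agent pulls an arm $x_t$, whose reward $\mu(x_t)+\epsilon_t$ arrives at the end of round $t+\tau_t$. The noises $\epsilon_t$ are i.i.d., centered and $1$-sub-Gaussian. The delays $\tau_t\in\mathbb N\cup\{\infty\}$ are i.i.d. with an unknown law. The two sequences are independent of each other and of the agent's own randomness. The regret and the delay quantiles are

$$
R(T)=\sum_{t=1}^T\Delta(x_t),\qquad Q(p)=\min\{n\in\mathbb N:\Pr[\tau_1\le n]\ge p\},
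$$

with $\min\emptyset=\infty$.

Let $N(S,r)$ be the least number of closed balls of radius $r$ that cover $S\subseteq\mathcal A$. The zooming dimension $d_z\ge0$ and its multiplier $c$ enter through the defining inequality

$$
N\big(\{x:\Delta(x)\le r\},\,r/16\big)\le c\,r^{-d_z}\qquad\text{for all } r\in(0,1]. \tag{2}
$$

The only concentration result we quote is the sub-Gaussian tail bound (Lattimore and Szepesvári, 2020, Corollary 5.5). If $\bar\epsilon$ is the average of $k$ independent, centered, $1$-sub-Gaussian variables, then

$$
\Pr[\,|\bar\epsilon|\ge u\,]\le 2e^{-ku^2/2}\qquad\text{for all }u\ge0. \tag{3}
$$

## 4 Delay with Unbounded Support: Delayed Lipschitz Phased Pruning

We recall the algorithm with its original parameters. For $\delta\in(0,1)$, put

$$
L=2\log T+\log(2/\delta),\qquad r_m=2^{-m},\qquad v_m=\frac{L}{2r_m^2}.
$$

> **Algorithm 1: DLPP** (LKL, Algorithm 2)
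>
> Set $S_1=\mathcal A$. Run phases $m=1,2,\dots$ as follows, stopping after $T$ pulls in total.
>
> 1. *Discretization.* Obtain from the covering oracle a family $\mathcal B_m$ of balls of radius $r_m$ that covers $S_m$.
> 2. *Sampling.* Sweep repeatedly through the balls of $\mathcal B_m$ that are not yet retired, pulling one arm from each. Retire a ball as soon as at least $v_m$ of its rewards have arrived. The phase is *complete* when all its balls are retired.
> 3. *Pruning.* Let $\hat\mu_m(B)$ be the average of the rewards received from $B$, and let $\hat\mu_m^*=\max_{B\in\mathcal B_m}\hat\mu_m(B)$. A ball *survives* if $\hat\mu_m^*-\hat\mu_m(B)<8r_m$. Let $S_{m+1}$ be the union of the surviving balls.

**Round-Robin Sampling:** As in LKL, each reward is labeled with the ball (center and radius) for which it was drawn, so it counts only in its own phase. LKL draw the arm uniformly from the ball, and our proof allows any choice. The proof is also unchanged if $\hat\mu_m(B)$ is frozen when $B$ retires.

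**Covering Oracle:** LKL do not specify the size of the covers, although their proof uses the count $|\mathcal B_m|\le c\,r_m^{-d_z}$. Some restriction is necessary. For $\mu(x)=x$ on $[0,1]$, a first cover that begins with $T$ balls centered in $[0,1/4]$ forces regret at least $T/4$. We make the requirement explicit: every ball of $\mathcal B_m$ meets $S_m$, and

$$
|\mathcal B_m|\le\kappa\,N(S_m,r_m) \tag{4}
$$

for a constant $\kappa\ge1$.

This excludes no problem instance. A smallest cover has $\kappa=1$. One can also go through the surviving balls greedily, opening a new ball at any point not yet covered. The resulting centers are more than $r_m$ apart, so a ball of radius $r_m/2$ contains at most one of them, and a ball of radius $r_m$ contains at most $\lambda$. The greedy cover therefore satisfies (4) with $\kappa=\lambda$.

**Theorem 1 (Regret Bound of DLPP).** *For every instance $(\mathcal A,\mathcal D,\mu)$ and every delay distribution, with probability at least $1-2\delta$, Algorithm 1 satisfies*

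$$
R(T)\le\min_{p\in(0,1]}\left\{136\,T^{\frac{d_z+1}{d_z+2}}\Big(\frac{2\kappa\lambda cL}{p}\Big)^{\frac1{d_z+2}}+34\,Q(p)\right\}. \tag{5}
$$

The complete proof is in Appendix A.

**Remark 2.** Theorem 1 implies (1), because $L\le3\log(T/\delta)$ and $p^{-1/(d_z+2)}\le p^{-1}$. The constant $\kappa\lambda$ arises only in counting the balls. If the count used by LKL is taken as given, our proof needs neither (4) nor doubling, and $\kappa\lambda$ is replaced by $1$. For delays bounded by $\tau_{\max}$, the choice $p=1$ gives $\tilde O\big(T^{\frac{d_z+1}{d_z+2}}+\tau_{\max}\big)$. Thus DLPP also meets the bound that LKL state for their Delayed Zooming algorithm.

**Remark 3.** Theorem 5 of LKL states, for large $T$, a lower bound whose leading term carries the factor $1/(p\log T)$. For fixed $p$ this is compatible with (5). It cannot hold uniformly in $p$: for $p=T^{-1/4}$, $Q(p)=0$ and $\delta=1/T$, it would exceed (5) by a power of $T$.

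## 5 Conclusion

Delays affect the analysis of DLPP only through the lengths of its phases. The sampling budget of a phase is multiplied by $O(1/p)$, and $Q(p)$ rounds are added. The regret per round is $O(2^{-m})$ in phase $m$, so the added rounds cost $O(Q(p))$ in total. The rest of the proof is the delay-free analysis.

**Limitation:** Like the original theorem, ours requires delays that are independent of the rewards. We do not reprove the guarantee for the Delayed Zooming algorithm or the lower bound of LKL.

## Appendix A: Analysis of Delayed Lipschitz Phased Pruning

*Proof sketch.* Lemma 4 shows that, with high probability, a phase is short and its estimates are accurate. Lemma 5 shows that accurate estimates leave only near-optimal arms. We then multiply the length of each phase by its regret per round and sum.

### A.1 Some Useful Lemmas

Fix $p\in(0,1]$ with $Q(p)<\infty$. Let $\ell_m$ be the number of rounds played in phase $m$, whether or not the phase is completed.

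**Lemma 4.** *Conditionally on the history before phase $m$, both of the following hold with probability at least $1-2\delta/T$.*

*(a) $\ell_m\le 4|\mathcal B_m|\,v_m/p+Q(p)$.*

*(b) If the phase is completed, then $|\hat\mu_m(B)-\mu(x)|<4r_m$ for all $B\in\mathcal B_m$ and $x\in B$.*

*Proof.* Write $K=|\mathcal B_m|$, and note that $v_m\ge2L>1$. If $K>T$, then (a) is trivial and the phase cannot be completed. So assume $K\le T$.

For each ball $B$ and each $i\ge1$, draw in advance an independent delay $\tau_{B,i}$ and noise $\epsilon_{B,i}$, to be used for the $i$-th pull of $B$. Every pull still receives a fresh independent pair, so the law of the process is unchanged. This is the usual reward-stack construction (Lattimore and Szepesvári, 2020, Section 4.6).

*(a)* Let $n=\lceil3v_m/p\rceil\le4v_m/p$, and let $X_B$ be the number of indices $i\le n$ with $\tau_{B,i}\le Q(p)$. This variable is binomial with success probability at least $p$. By Markov's inequality,

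$$
\Pr[X_B<v_m]\le2^{v_m}\,\mathbb E\big[2^{-X_B}\big]\le2^{v_m}(1-p/2)^n\le e^{v_m-3v_m/2}\le e^{-L}.
$$

Suppose that $X_B\ge v_m$ for every $B$. We claim that $\ell_m\le Kn+Q(p)$, which gives (a).

If not, let $B$ be the ball played in round $Kn+Q(p)+1$ of the phase. It has not been retired, so it was pulled in every earlier sweep. A sweep takes at most $K$ rounds, so the first $n$ pulls of $B$ occurred within the first $Kn$ rounds. At least $X_B\ge v_m$ of their rewards arrived by the end of round $Kn+Q(p)$. Hence $B$ was already retired, a contradiction.

*(b)* The sampling step counts arrivals and never looks at their values. The delays therefore determine whether the phase is completed and which pulls enter each average. Condition on the delays, and suppose that the phase is completed. The noise in $\hat\mu_m(B)$ is then the average $\bar\epsilon_B$ of a fixed set of at least $v_m$ of the variables $\epsilon_{B,i}$. By (3),

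$$
\Pr[\,|\bar\epsilon_B|\ge2r_m\,]\le2e^{-2v_mr_m^2}=2e^{-L}.
$$

Since $\mu$ varies by at most $2r_m$ on $B$, the bound $|\bar\epsilon_B|<2r_m$ gives (b) for $B$.

Summing over the balls, the probability that (a) or (b) fails is at most $3Te^{-L}=3\delta/(2T)$. ∎

**Lemma 5.** *Suppose that Lemma 4(b) holds in every phase. Then, in every phase $m$ that is reached, each arm pulled has gap at most $34r_m$, and $|\mathcal B_m|\le\kappa\lambda c\,r_m^{-d_z}$.*

*Proof.* We show by induction that

$$
x^*\in S_m\subseteq\{x:\Delta(x)\le32r_m\}. \tag{6}
$$

This is clear for $m=1$. Suppose that it holds for a completed phase $m$. Some ball of $\mathcal B_m$ contains $x^*$, so (b) gives $|\hat\mu_m^*-\mu^*|<4r_m$. Applying (b) again,

$$
\big|\big(\hat\mu_m^*-\hat\mu_m(B)\big)-\Delta(x)\big|<8r_m\qquad\text{for all }B\in\mathcal B_m,\ x\in B.
$$

Thus a ball containing $x^*$ survives, and every point of a surviving ball has gap less than $16r_m=32r_{m+1}$. This proves (6).

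Each ball of $\mathcal B_m$ meets $S_m$ and has diameter at most $2r_m$, so its points have gap at most $34r_m$.

Finally, apply (2) at scale $\min\{1,32r_m\}\ge r_m$. By (6) and $\Delta\le1$, it covers $S_m$ by at most $c\,r_m^{-d_z}$ balls of radius at most $2r_m$. Doubling gives $N(S_m,r_m)\le\lambda c\,r_m^{-d_z}$, and (4) gives the count. ∎

### A.2 Proof of Theorem 1

The expression in braces in (5) is deterministic, lower semicontinuous in $p$, and tends to infinity as $p\to0$. We may therefore fix a minimizing $p$ in advance. If the minimum is infinite there is nothing to prove, so assume $Q(p)<\infty$.

At most $T$ phases are reached. Hence, with probability at least $1-2\delta$, both conclusions of Lemma 4 hold in all of them. Work on this event, and set

$$
\rho=\Big(\frac{2\kappa\lambda cL}{pT}\Big)^{\frac1{d_z+2}}.
$$

The count in Lemma 5 gives $4|\mathcal B_m|v_m/p\le T(\rho/r_m)^{d_z+2}$. Combining this with Lemma 4(a) and $\ell_m\le T$, we get

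$$
\ell_m\le Q(p)+T\min\big\{1,(\rho/r_m)^{d_z+2}\big\}\le Q(p)+T\min\big\{1,(\rho/r_m)^2\big\}.
$$

By Lemma 5, each round of phase $m$ costs at most $34r_m$. Since $\sum_{m\ge1}r_m=1$,

$$
R(T)\le34\sum_{m\ge1}r_m\ell_m\le34\,Q(p)+34\,T\rho\sum_{m\ge1}\min\Big\{\frac{r_m}\rho,\frac\rho{r_m}\Big\}.
$$

Split the last sum according to whether $r_m\le\rho$ or $r_m>\rho$. Each part is a geometric series with ratio $1/2$ and largest term at most $1$, so the sum is at most $4$. Therefore $R(T)\le34\,Q(p)+136\,T\rho$, which is (5). ∎
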